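# How to Recognize Phonetically Grounded Phonotactics in Optimality Theory with Featural Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A markedness constraint is *grounded* if it never favors the phonetically worse of two configurations. Magri and Kager (2015a,b) observed that grounded constraints can still generate counterintuitive inventories, and proved that two such inventories are learned when the loser is chosen close to the winner. This paper characterizes all the regular phonotactic patterns that grounded constraints generate. The phonetic order is arbitrary, markedness is local, faithfulness is IDENT, and there is no deletion or insertion. The criterion is decidable and comes with an exact description of the implicational universals that grounding entails. For binary features under the product order, closest losers learn every grounded inventory with high probability, given redundant constraints that depend on the faithfulness hierarchy. On many of these inventories, the classical choice of the loser can fail whatever the grounded constraint set.

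## 1 Grounded phonotactics and the problem of counterintuitive patterns

A phonotactic pattern divides the conceivable forms of a language into licit and illicit ones. Optimality Theory (OT; Prince and Smolensky, 2004) derives this division from a ranking of constraints, as follows.

Let Σ be a finite set of segments, any two of which differ in at least one of n features φ₁, …, φₙ. In the *segmental setting*, the forms are the single segments. In the *string setting*, they are the nonempty strings over Σ. The *candidates* for an underlying form are all the forms of the same length. The faithfulness constraint Fᵢ = IDENT[φᵢ] counts the positions at which the candidate differs from the underlying form in φᵢ. There are no other faithfulness constraints. A *markedness constraint* assigns violations to the candidate alone.

Given a ranking, one candidate *beats* another if it has fewer violations of the highest constraint that distinguishes them. A form is *licit* if it is an unbeaten candidate for some underlying form. A *pattern* is a set of forms containing at least one form of each available length. In the segmental setting, a pattern is called an *inventory*.

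The *grounding hypothesis* requires markedness to reflect phonetic difficulty (Hayes and Steriade, 2004). To state it, fix a width r. The *windows* of a form x are the substrings of length r of the padded string #ʳ⁻¹x#ʳ⁻¹, counted with multiplicity. In the segmental setting, r = 1. A *phonetic order* is a reflexive and transitive relation ⊑ on windows, where a ⊑ b says that a is in no phonetic respect worse than b.

(1) A markedness constraint M is *grounded* if M(x) is the sum, over the windows a of x, of non-negative integer penalties μ(a) such that μ(a) ≤ μ(b) whenever a ⊑ b.

No condition of formal simplicity is imposed. A *grounded analysis* of a pattern L is a ranking of the IDENT constraints and finitely many grounded constraints whose licit forms are exactly L. The order of its IDENT constraints is its *hierarchy*. Whenever a hierarchy is fixed, the features are numbered so that F₁ ≫ … ≫ Fₙ.

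Call an inventory *intuitive* if it contains x whenever it contains some y with x ⊑ y. This is essentially the harmonic completeness of Prince and Smolensky (2004). One might expect grounding to enforce it, but faithfulness can open gaps, as de Lacy (2006) shows with constraints that protect marked values.

Magri and Kager (2015a,b) obtain gaps with plain IDENT constraints. They analyze the attested velar inventories {[k], [ɣ]} and {[k], [g], [ɣ]}, which contain [ɣ] but lack the easier [x]. These analyses depend on the hierarchy, so they fall outside the earlier guarantees for error-driven learning (Magri, 2013, 2014). Magri and Kager (2015b) prove that both are learned when the loser is chosen as close as possible to the winner.

Their two cases leave three general questions open. Which patterns have a grounded analysis? Which implicational universals does grounding entail? And how far does the success of closest losers extend? Sections 2 and 3 answer the first two questions for regular patterns and arbitrary phonetic orders. Section 4 addresses the third for the product order on binary features.

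## 2 A criterion for the existence of a grounded analysis

Consider the inventory {[k], [ɣ]}, with the order generated by [k] ⊑ [g] and [k] ⊑ [x] ⊑ [ɣ]. If IDENT[VOICE] outranks IDENT[CONT], markedness has to prefer [k] to [x] and [ɣ] to [g]. Grounded constraints can do that.

Now suppose that we also had [g] ⊑ [k]. Each preference would remain grounded when taken alone. Taken together, they would not be. The loser [x] is no worse than the winner [ɣ], and the loser [g] is no worse than the winner [k]. The two losers could therefore never collect more violations than the two winners.

The general form of this obstruction is as follows. A *pair* (y, z) consists of two forms of equal length, called its winner and its loser.

(2) A finite list of pairs, possibly with repetitions, is *vicious* if the windows of all its losers can be matched one to one with the windows of all its winners, so that each loser window is ⊑ its partner.

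The matching may cut across words. Let Σ = {t, d}, with voicing as the only feature and r = 2. Suppose that the order just makes agreeing clusters better than disagreeing ones. The list ([td], [tt]), ([dt], [dd]) is then vicious: the four edge windows are the same on both sides, while tt ⊑ td and dd ⊑ dt.

It remains to say which pairs matter. Two forms *agree on* a set S of features if they have the same length and the same values for those features at every position. An *S-comparison* for L is a pair (y, z) that agrees on S and has y ∈ L. Write Sⱼ = {φ₁, …, φⱼ}.

(3) a. A form is *S-stuck* if it is a loser in some vicious list of S-comparisons for L.

  b. The *depth* of a form is the largest j such that it agrees on Sⱼ with some member of L.

Depth measures how close a form comes to the nearest winner. The forms outside L are those of depth less than n. The main result says that each of them needs to be tested only at its own depth, and that vicious lists are the only obstruction.

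**Theorem 1** *Fix any window width and phonetic order, and let L be an inventory or a regular string pattern.*

*(a) L has a grounded analysis with hierarchy F₁ ≫ … ≫ Fₙ if and only if, for every j < n, no form of depth j is Sⱼ-stuck.*

*(b) Given an automaton for L, one can decide whether L has a grounded analysis, and construct one if it does. For inventories, the decision takes time polynomial in |Σ| and 2ⁿ.*

The decision procedure is outlined in the following pseudo-code.

```
1: mark the empty set of features as reachable
2: for each reachable set S, in order of size:
3:     compute the set of S-stuck forms
4:     for each feature φ outside S:
5:         if every S-stuck form agrees on S ∪ {φ} with a member of L:
6:             mark S ∪ {φ} as reachable
7: answer yes if and only if the set of all features is reachable
```

For inventories, line 3 is a graph search. Draw an edge from winner to loser for each S-comparison, and an edge from a to b whenever a ⊑ b. The matching in (2) permutes the pairs of the list and so decomposes into cycles. Hence an S-comparison (y, z) belongs to a vicious list exactly when a directed path leads from z to y.

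To illustrate, return to {[k], [ɣ]} with the original order. With voicing first, no path leads from [x] to [k] or from [g] to [ɣ], so a grounded analysis exists. With continuancy first, [x] has depth 1 and is stuck through the single pair ([ɣ], [x]). The ranking IDENT[VOICE] ≫ IDENT[CONT] is thus forced for every grounded constraint set on these four segments.

Theorem 1 has several antecedents. Moreton (2004) studies the maps that OT can compute when neither markedness nor faithfulness is substantively restricted. The cycle test adapts the consistency conditions of revealed preference theory (Richter, 1966; Nishimura et al., 2017), and (2) is a cancellation condition in the style of Scott (1964). The proof in appendix A combines lexicographic separation (Hausner and Wendel, 1952), the recursion of Constraint Demotion (Tesar and Smolensky, 1998), and the pruning of suboptimal paths (Ellison, 1994).

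## 3 What the grounding hypothesis predicts

Typological predictions are usually stated as implications. Say that a set Y of forms *entails* a form x if x is licit under every ranking of IDENT and grounded constraints that makes all of Y licit. For a fixed constraint set, such implications are governed by entailment among ranking conditions (Prince, 2002). The following theorem identifies those that hold for all grounded constraint sets at once.

**Theorem 2** *Fix any window width and phonetic order, and let Y be regular. Then Y entails x if and only if the following holds for every candidate z ≠ x. Let S be the set of features on which x and z agree. Some vicious list consists of one or more copies of (z, x) and zero or more S-comparisons for Y.*

In the cluster example of section 2, [td] and [dt] together entail [dd]. Neither does alone, because \*#d and \*d# are both grounded.

For two single segments, the criterion simplifies. If x ⊑ z, the pair (z, x) is vicious by itself. Otherwise the loser x must be matched with the winner y, and the winner z with some loser of y. This gives (4).

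(4) A segment y entails a segment x if and only if, for every z with x ⋢ z, we have x ⊑ y and some w ⊑ z differs from y only in features in which z differs from x.

This condition is rarely met. Suppose that voicing is consistently marked, in the sense that no voiced segment is ⊑ a voiceless one. Let y be voiced and x voiceless. If z is voiceless, any w in (4) would be voiced, so none exists. Thus *y can entail x only if x is ⊑ every voiceless segment*. The familiar step from the markedness of a feature value to segment-by-segment implications does not follow from grounding.

Grounding nevertheless excludes a great deal. To measure how much, let Σ = {0,1}ⁿ, with 1 as the marked value of each feature. In the *product order*, a ⊑ b if a is obtained from b by turning some 1s into 0s. A *truncation* of a segment keeps its first j features, for some j ≥ 0, and sets the others to 0.

**Theorem 3** *Under the product order, an inventory has a grounded analysis with a given hierarchy if and only if it is closed under truncation. The number tₙ of these inventories satisfies t₀ = 1 and tₙ₊₁ = tₙ(tₙ + 1). For n ≥ 4 and N = 2ⁿ segments,*

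(5) 1.597^N < tₙ < 1.598^N.

These inventories are the trees of successive binary divisions in which every division has its unmarked branch. Dresher (2009) translates contrastive hierarchies into OT rankings. Theorem 3 says which trees result when the constraints must be grounded.

Across all hierarchies, there are between tₙ and n!·tₙ grounded inventories. The intuitive ones number only 2^{O(N/√n)} (Kleitman, 1969). As n grows, almost no inventory is grounded, and almost every grounded inventory is counterintuitive.

## 4 How to learn grounded patterns with closest losers

The *error-driven ranking algorithm* (EDRA) considered here is that of Magri and Kager (2015b). Each constraint carries a numerical value. Faithfulness constraints start at 0 and markedness constraints at a positive integer θ. A ranking is *compatible* with the values if it respects their strict inequalities.

On hearing a licit form y, the learner takes y as its own underlying form and compares it with a loser. The *elementary ranking condition* (ERC) of the comparison records which constraints prefer the winner and which prefer the loser. It is *violated* if some loser-preferrer is at least as high as every winner-preferrer. In that case each such loser-preferrer drops by 1, and each of the w winner-preferrers rises by 1/(w+1).

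The *classical* loser is an optimal candidate under some compatible ranking. The *closest-loser* subroutine instead splits all the ERCs of y into ERCs with a single loser-preferrer. It then draws a violated one with the fewest winner-preferrers. The draw is taken here to be uniform over the distinct ERCs that qualify. The learner *holds* L if every compatible ranking generates L.

Under the product order, closest losers let each faithfulness constraint rise on its own. How high Fᵢ rises then depends on how many markedness constraints it has to overtake. Redundant copies of the constraint \*[+φᵢ], which counts the marked values of φᵢ, can therefore set the hierarchy. Appendix B shows that no ordering of the data is likely to upset it.

**Theorem 4** *Assume the product order, in either the segmental or the string setting. Let 𝓜 be any set of m ≥ 1 grounded constraints, and fix a hierarchy. Give the learner the IDENT constraints, 𝓜, and*

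(6) Kᵢ = 2^{(m+3)(n+1−i)}

*additional copies of* \*[+φᵢ] *for each i. Let δ > 0, and let θ be large enough in terms of m, n and δ. Let L be any pattern generated by ranking 𝓜 with that hierarchy.*

*On every sequence of data from L, the EDRA with closest losers makes at most n(2θ+1) updates. With probability at least 1 − δ, no compatible ranking ever admits a form outside L. In that event, if every member of L recurs infinitely often, the learner ends up holding L.*

Take 𝓜 to contain the markedness constraints of one analysis of each inventory in theorem 3. Unused constraints can be ranked at the bottom. A single constraint set then lets closest losers learn all tₙ inventories of a given hierarchy. No grounded constraint set does the same for classical losers, which change several features at once.

**Theorem 5** *Assume the product order on segments. Suppose that L contains a segment y with φᵢ = 1, but not the segment whose only marked feature is φᵢ. For every finite set of grounded constraints and every θ, the EDRA with classical losers never holds L after a data sequence that begins with (n+1)θ copies of y.*

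This covers {[k], [g], [ɣ]}, with voicing and continuancy marked. It also covers asymptotically at least half of the tₙ inventories. Indeed, the segment 0…01 can be freely added or removed, so exactly tₙ/2 of them lack it, and only tₙ₋₁ lack the marked value of φₙ altogether.

Theorem 4 has two restrictions, and neither can simply be dropped.

First, the constraint set depends on the hierarchy. Let n = 2 and feed the segment 11 until closest losers trigger no more updates. The higher faithfulness constraint then exceeds every M with M(11) > M(00). Markedness never rises and faithfulness never falls (lemma 4), so either 10 or 01 stays licit forever. Every grounded constraint set thus fails with probability at least 1/2 on one of {00, 10, 11} and {00, 01, 11}.

Second, the phonetic order matters. Take one binary and one ternary feature. Let u = (0,0), v = (0,1) and y = (1,2) be strictly increasing in difficulty, with the other three segments strictly worse than y. The inventory {u, y} has the grounded analysis F₁ ≫ M ≫ F₂, with M strictly increasing along the order.

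Yet only the comparisons of y with u and with v can trigger updates. Both promote F₁ and F₂ equally. A constraint that is high enough to rule out v therefore also rules out y, under some compatible ranking. No choice of the loser learns this inventory from any grounded constraint set.

## 5 Conclusion

With local markedness and IDENT faithfulness, a regular pattern has a grounded analysis exactly when some hierarchy keeps every illicit form out of the vicious lists at its own depth. This criterion is decidable, and vicious lists also determine the implicational universals of the grounding hypothesis. Under the product order, closest losers can learn every grounded inventory, while classical losers cannot.

The learning theorem uses exponentially many redundant constraints, so it establishes what is possible in principle. It does not subsume the two theorems of Magri and Kager (2015b), whose constraint against voiced stops is not grounded in the product order. Two problems remain open: to find all phonetic orders for which grounded patterns are learnable, and to extend theorem 1 to deletion and insertion.

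## A Proofs of theorems 1–3

For a sequence **M** of markedness constraints, **M**(x) is the vector of violations of x. Vectors are compared lexicographically.

### A.1 Licit forms and vicious lists

Licitness can be tested on the faithful candidate. This is a standard instance of idempotency (Magri, 2018).

**Lemma 1** *A form y is licit if and only if no candidate beats y for the underlying form y.*

*Proof.* One direction is immediate. For the other, suppose that z beats y for the underlying form y. The deciding constraint is a markedness constraint, and z agrees with y on every feature whose IDENT constraint is ranked above it. Those IDENT constraints treat y and z alike for every underlying form. Hence z always beats y. ■

In a vicious list, the losers have no more violations in total than the winners. If no winner does worse than its loser, none can do better.

**Lemma 2** *Let **M** be a sequence of grounded constraints. If **M**(y) ≤ **M**(z) for every pair (y, z) of a vicious list, then **M**(y) = **M**(z) for every pair of the list.*

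*Proof.* Sum the vectors **M**(z) − **M**(y) over the list. If one were nonzero, the sum would be lexicographically positive. By (1) and (2), no component of the sum is positive. ■

### A.2 Construction of the markedness constraints

The next lemma is the converse of lemma 2. It repeatedly finds a constraint that favors some winner and no loser, and discards the pairs that this constraint settles. Although there may be infinitely many pairs, the process stops because a dimension drops at each round. A set of pairs is *regular* if it is regular as a set of strings over Σ × Σ.

**Lemma 3** *Given a regular set R of pairs, one can compute a finite sequence **M** of grounded constraints such that **M**(y) ≤ **M**(z) for all (y, z) ∈ R. Equality holds exactly for the pairs that belong to a vicious list drawn from R. These pairs form a regular set, and an automaton for it can be computed.*

*Proof.* Let W be the finite set of possible windows, and let eₐ be the unit vector of a ∈ W. The *vector* of a pair is the window count of its loser minus that of its winner.

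Take an automaton for R, let its states remember the last r − 1 symbols, and let it read the final padding. Its transitions can then be labeled with vectors in ℤ^W, so that each accepting path sums to the vector of its pair. For every a ⊑ b, add a separate accepting path of one transition, labeled with the *order vector* e_b − eₐ. Throughout, discard all states that lie on no accepting path.

*One round.* Let V be the set of vectors of accepting paths. Let B be the finite set of vectors of simple accepting paths and simple cycles. Every member of V is a sum of members of B. Every simple cycle can be inserted any number of times into some accepting path. Hence a linear functional is non-negative on V exactly when it is non-negative on B, and it vanishes on V exactly when it vanishes on B.

Linear programming therefore decides whether some functional μ is non-negative on V without vanishing on V. If so, it finds one with integer coefficients.

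Weight the transitions by μ. There are no negative cycles, so each state q has a least weight π(q) among the paths reaching it from the initial state. The weight of an accepting path ending at f equals

(7) π(f) + ∑ [π(q) + weight(q → q′) − π(q′)],

where the sum runs over its transitions. Every term is non-negative. The accepting paths of weight zero are thus exactly those that use only transitions with zero term and end at a final state with π(f) = 0. Keep only these transitions and final states, and start a new round.

*Termination.* Each round lowers the dimension of the span of V. After at most |W| rounds, we obtain functionals μ₁, …, μₛ and a residual automaton. For the vector v of any original accepting path, the sequence (μ₁v, …, μₛv) is lexicographically non-negative. It is zero exactly when the path survives.

*Grounding.* Choose an integer A larger than ∑ₜ |μₜv| for every order vector v, and put

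(8) μ′ₜ = μₜ + Aμₜ₋₁ + … + A^{t−1}μ₁.

Each μ′ₜ is non-negative on the order vectors. On any vector, the old and new sequences have the same first nonzero entry. Add a constant to all the coefficients of μ′ₜ to make them non-negative. This changes nothing, because the coordinates of every vector considered sum to zero. The resulting penalties define grounded constraints **M**, with **M**(y) ≤ **M**(z) on R and with equality exactly on the surviving pairs.

*The surviving pairs.* By lemma 2, every pair in a vicious list drawn from R survives. For the converse, let Γ be the convex cone of finite non-negative combinations of residual path vectors.

Suppose that Γ differs from its linear span. The origin then lies outside the relative interior of Γ. By the supporting hyperplane theorem (Rockafellar, 1970, theorem 11.6), some functional is non-negative on Γ without vanishing on it. This contradicts termination. Hence Γ is a linear space.

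Let v be the vector of a surviving pair. Then −v is a non-negative combination of finitely many residual vectors. As all these vectors are integral, the coefficients can be taken rational. Clearing denominators yields a list of pairs from R that includes the given one, and relations aᵢ ⊑ bᵢ, such that the following multisets are equal:

(9) {loser windows} + {b₁, …, bₚ} = {winner windows} + {a₁, …, aₚ}.

Match equal items across (9). Start from a loser window and go to its match. If that is some aᵢ, move to bᵢ and go to the match of bᵢ, and so on. The matching is one to one, so the walk never repeats, and distinct loser windows end at distinct winner windows. By transitivity, each loser window is ⊑ the window at which it ends. The list is therefore vicious. ■

### A.3 Putting the pieces together

*Proof of theorem 1.* Suppose that L has a grounded analysis with the given hierarchy. Fix j < n, and let **M** list in rank order the markedness constraints above Fⱼ₊₁. By lemma 1, every Sⱼ-comparison (y, z) has **M**(y) ≤ **M**(z).

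Let z be Sⱼ-stuck. By lemma 2, some y ∈ L agrees with z on Sⱼ and has **M**(y) = **M**(z). The constraints above Fⱼ₊₁ cannot distinguish y from z, either as underlying forms or as candidates. Since y is unbeaten for y, no candidate beats z for z on those constraints. Moreover, the faithful candidate z satisfies Fⱼ₊₁. Any unbeaten candidate for z must therefore tie with z down to and including Fⱼ₊₁. That candidate is licit and agrees with z on Sⱼ₊₁. So the depth of z exceeds j.

Conversely, suppose that no form of depth j < n is Sⱼ-stuck. The Sⱼ-comparisons form a regular set. Let **M**ⱼ be the sequence that lemma 3 provides for them, and consider the ranking

(10) **M**₀ ≫ F₁ ≫ **M**₁ ≫ F₂ ≫ … ≫ **M**ₙ₋₁ ≫ Fₙ.

Let y ∈ L and let z ≠ y be a candidate. Take the largest j such that they agree on Sⱼ. Then (y, z) is an Sᵢ-comparison for each i ≤ j, so none of the blocks **M**₀, …, **M**ⱼ favors z. The constraints F₁, …, Fⱼ are indifferent, and Fⱼ₊₁ favors y. Hence y is licit.

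Let z ∉ L have depth j, and let y ∈ L agree with it on Sⱼ. Again none of **M**₀, …, **M**ⱼ favors z. Since z is not Sⱼ-stuck, **M**ⱼ strictly favors y. So y beats z for the underlying form z, and z is illicit by lemma 1. This proves (a).

For (b), every Sⱼ-stuck form has depth at least j. The condition in (a) thus says that the test at line 5 succeeds along S₀ ⊂ … ⊂ Sₙ. By lemma 3, the S-stuck forms are a computable regular set, so each test is a decidable inclusion between regular sets. A successful chain yields the analysis (10). For inventories, each of the at most n2ⁿ tests reduces to the graph search of section 2. ■

*Proof of theorem 2.* Suppose that some grounded ranking admits Y but not x. By lemma 1, some z beats x for the underlying form x. Let S be the set of features on which they agree. Let **M** list in rank order the markedness constraints that outrank IDENT[φ] for every φ ∉ S. Then **M**(z) < **M**(x), while **M**(y) ≤ **M**(w) for every S-comparison (y, w) for Y. By lemma 2, no list of the required kind is vicious.

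Conversely, suppose that for some z no such list is vicious. Apply lemma 3 to the S-comparisons for Y together with (z, x). The resulting **M** has **M**(z) < **M**(x). Rank the IDENT constraints of S first, then **M**, then the other IDENT constraints. Every member of Y is licit, and z beats x. ■

*Proof of theorem 3.* In a list of Sⱼ-comparisons, winners and losers have the same total number of 1s among the first j features. If the list is vicious, each loser must therefore agree on Sⱼ with the winner matched to it. So z is Sⱼ-stuck exactly when z ⊑ y for some y ∈ L that agrees with z on Sⱼ.

Suppose that such a z has depth j < n. Then z and y differ in φⱼ₊₁, so z has 0 there. The truncation of y after j features agrees with z on Sⱼ₊₁, so it lies outside L.

Conversely, suppose that a truncation z of a member of L lies outside L. Its depth j is at least the number of features kept, so z has only 0s after position j. It is thus ⊑ any member of L that agrees with it on Sⱼ, and it is Sⱼ-stuck. Theorem 1 now gives the characterization.

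An inventory closed under truncation consists of such an inventory on the branch φ₁ = 0, and of either such an inventory or nothing on the branch φ₁ = 1. This gives the recurrence. It follows that tₙ₊₁ ≥ tₙ² and tₙ₊₁ + 1 ≤ (tₙ + 1)². Finally, t₄ = 1806, and 1.597¹⁶ < 1806 < 1807 < 1.598¹⁶, which gives (5). ■

## B Proofs of theorems 4 and 5

Write y − T for the form obtained from y by setting the features in T to 0 at every position. Write y ∧ z for the form that has a 1 exactly where both y and z do. Sets of features are identified with sets of IDENT constraints. Time counts updates.

Given a ranking, let T_M be the set of IDENT constraints below the markedness constraint M. Then

(11) x is illicit if and only if M(x − T_M) < M(x) for some M.

Indeed, no grounded constraint prefers x to x − T_M, so the inequality makes x − T_M beat x. Conversely, if z beats x and M decides, then z differs from x only within T_M. Hence M(x − T_M) ≤ M(z) < M(x).

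### B.1 Analysis of a single update

Adding marked values to a loser never brings it closer to the winner. Let (T; C) denote the ERC with winner-preferrers T and single loser-preferrer C.

**Lemma 4** *Every ERC that the closest-loser subroutine selects for y has the form (T; C), where T consists of IDENT constraints for features marked somewhere in y, and C(y − T) < C(y). If C is a copy of* \*[+φᵢ]*, then T = {Fᵢ}. There are at most n(2θ+1) updates.*

*Proof.* Suppose that the selected ERC comes from the loser z. Then C(y ∧ z) ≤ C(z) < C(y). The only constraints preferring y to y ∧ z are IDENT constraints that also prefer y to z. The ERC for y ∧ z and C is therefore violated too, and by minimality it has the same winner-preferrers. This gives the first claim.

If C is a copy of \*[+φᵢ], then Fᵢ ∈ T. The ERC ({Fᵢ}; C), which comes from y − {φᵢ}, is then violated as well. Minimality gives the second claim.

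It follows that markedness values never rise and faithfulness values never fall. A faithfulness constraint is promoted by at most 1/2, and only from a value at most θ. So it never exceeds θ + 1/2. Each update raises the sum of the faithfulness values by at least 1/2, which gives the bound. ■

### B.2 An auxiliary result

Let τᵢ be the first time at which Fᵢ exceeds one of the Kᵢ added copies of \*[+φᵢ], or infinity if it never does. Before τᵢ, any datum with φᵢ marked offers the violated ERC ({Fᵢ}; c) for every such copy c. By lemma 4, all promotions of Fᵢ up to τᵢ therefore come from ERCs whose only winner-preferrer is Fᵢ.

Let α(i, C, t) count the updates by ({Fᵢ}; C) up to time t, and put a = θ^{2/3}. The next lemma says that, up to τᵢ, no constraint is drawn with Fᵢ much more often than any of these copies.

**Lemma 5** *With probability tending to 1 as θ grows, uniformly over targets and data sequences,*

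(12) α(i, C, t) ≤ α(i, c, t) + a

*for all i, all markedness constraints C, all added copies c of* \*[+φᵢ]*, and all t ≤ τᵢ.*

*Proof.* Before τᵢ, whenever ({Fᵢ}; C) can be drawn, ({Fᵢ}; c) is drawn with the same probability. The difference α(i, C, t) − α(i, c, t), stopped at τᵢ or at the last update, is thus a supermartingale. It starts at 0 and has at most U = n(2θ+1) steps, each of size at most 1. By the maximal Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967), it reaches a with probability at most exp(−a²/2U). This tends to 0, and the number of triples (i, C, c) depends only on m and n. ■

From now on, assume (12). All terms written o(θ) are uniform for fixed m and n.

### B.3 Analysis of the markedness constraints

A faithfulness constraint with many copies to overtake gets near the top before it has demoted any single constraint very far.

**Lemma 6** *The ERCs in which Fᵢ is a winner-preferrer demote any given markedness constraint at most 4θ/Kᵢ + o(θ) times.*

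*Proof.* Up to τᵢ, each promotion of Fᵢ equals 1/2, so there are at most 2θ + 1 of them. At each time t ≤ τᵢ, some copy c therefore has α(i, c, t) ≤ (2θ+1)/Kᵢ. By (12), every markedness constraint C satisfies

(13) α(i, C, t) ≤ b, where b = (2θ+1)/Kᵢ + a.

At time τᵢ, the constraint Fᵢ exceeds a copy whose value is at least θ − b. Afterwards, an ERC containing Fᵢ can demote C only while C is above θ − b, which allows at most b + 1 more demotions. The total is at most 2b + 1. ■

### B.4 Analysis of the faithfulness constraints

A faithfulness constraint with fewer copies to overtake stops further from the top. The m original constraints can then shrink the remaining gap by at most a bounded factor. Let g(t) be θ minus the value of Fⱼ at time t.

**Lemma 7** *At all times,*

(14) g(t) ≥ (2/3)^m · 2θ/(Kⱼ + m + 2) − o(θ).

*Proof.* Before τⱼ, each added copy c of \*[+φⱼ] is at least as high as Fⱼ, so α(j, c, t) ≤ g(t). Allowing for one more update, α(j, c, t) ≤ g(t) + 3/2 for all t ≤ τⱼ. At most Kⱼ + m constraints can be demoted while Fⱼ is promoted. By (12),

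(15) θ − g(t) ≤ ½ (Kⱼ + m)(g(t) + 3/2 + a).

Hence g(t) ≥ 2θ/(Kⱼ + m + 2) − o(θ) for t ≤ τⱼ.

Now let t > τⱼ. At time τⱼ one copy lies below Fⱼ, so by (12) each copy lies less than a above Fⱼ. The copies can therefore contribute at most E = Kⱼ(a+1)/2 = o(θ) to the further rise of Fⱼ.

Let C₁, …, Cₚ be the members of 𝓜 demoted by updates that promote Fⱼ after τⱼ and up to t. Order them by their last such update. Let gₛ be the gap just after that update for Cₛ, and let g₀ = g(τⱼ). Put hₛ = gₛ + 3/2.

Just before its last such update, Cₛ was at least as high as Fⱼ, whose value was at least θ − gₛ − 1/2. So Cₛ took part in at most hₛ of these updates. After the time at which gₛ is measured, Fⱼ rises only through the copies and through Cₛ₊₁, …, Cₚ. With H = g(t) + 3/2 + E, we obtain

(16) hₛ ≤ H + ½ (hₛ₊₁ + … + hₚ) for s = 0, …, p.

Downward induction gives hₛ ≤ (3/2)^{p−s} H. Since p ≤ m and h₀ > 0, it follows that H ≥ (2/3)^m h₀. The bound already proved for g₀ yields (14). ■

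### B.5 Putting the pieces together

*Proof of theorem 4.* Let M ∈ 𝓜 lie below exactly ℓ faithfulness constraints in the target ranking, and let j > ℓ. By (11) and lemma 4, every selected ERC that demotes M contains some Fᵢ with i ≤ ℓ. If ℓ = 0, then M is never demoted. Otherwise, lemma 6 and (6) bound its total demotion by

(17) 4θ(1/K₁ + … + 1/K_ℓ) + o(θ) ≤ 8θ/K_ℓ + o(θ) ≤ (1/2)^m θ/Kⱼ + o(θ).

On the other hand, Kⱼ ≥ m + 2. By lemma 7, Fⱼ stays at least (2/3)^m θ/Kⱼ − o(θ) below θ. For large θ, the constraint M is therefore strictly above Fⱼ at all times.

Each M thus dominates, in every compatible ranking, all the faithfulness constraints that it dominates in the target. By (11), every form outside L stays illicit. Lemma 5 bounds the probability of the exceptional event by δ.

Finally, the updates stop, by lemma 4. If every member of L recurs infinitely often, none of its ERCs is violated after the last update. Every compatible ranking then admits all of L. ■

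*Proof of theorem 5.* An optimal candidate z for an underlying form x satisfies z ⊑ x, since otherwise x ∧ z would beat it. So with classical losers too, markedness values never rise and faithfulness values never fall.

Let e be the segment whose only marked feature is φᵢ, and let **0** be the unmarked segment. Suppose that the learner holds L at some time after the initial copies of y. Apply (11) to a compatible ranking that breaks ties in favor of Fᵢ. Some M with M(e) > M(**0**) is then strictly above Fᵢ, and it must have been so at all earlier times.

We show by induction that Fᵢ remains a highest faithfulness constraint throughout the initial copies of y. While it does, M is above all faithfulness constraints. Since **0** minimizes every grounded constraint, the optimal candidate z has M(z) = M(**0**). Hence z has φᵢ = 0, and so z beats y. An update occurs, and it promotes Fᵢ by at least 1/(n+1) and by no less than any other constraint.

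After (n+1)θ such updates, Fᵢ has value at least θ. It cannot then be strictly below M, a contradiction. ■
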